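\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Osc}{Osc}

\title{On the Exact Extent of Spatial Adaptation for CART\\ under Sufficient Impurity Decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Cai and Tan proved that CART with minimum impurity decrease stopping attains locally minimax pointwise rates, assuming sufficient impurity decrease (SID) and two geometric conditions on the cells. We remove both conditions and determine the resulting rate exponents, for covariates that are independent or have a continuous density. The locally minimax rate survives, up to logarithms, outside a set of vanishing probability. For constant H\"older exponents it survives in $L^q$ exactly up to an explicit critical value $q^*>2$. At the worst point the exponent changes: for Lipschitz functions of $s$ relevant variables it is $4/(s^2+3s+8)$, rather than $1/(s+2)$. Lower bounds show that our exponent is the best one free of the SID constant, for every $q\in[1,\infty]$ and every anisotropy. We also show that a single consequence of their first condition already gives the minimax rate at every point, so their second condition is redundant. All results extend to cost-complexity pruning.
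\end{abstract}

\section{Introduction}

The CART algorithm \citep{BFOS} repeatedly cuts a rectangular cell along the coordinate and threshold that most reduce the training error. Its prediction at a point is the average response in the leaf containing that point. Accuracy there depends on the size and shape of one cell, and the algorithm chooses neither directly. Polynomial rates are usually proved under the sufficient impurity decrease (SID) condition, which asks that some split remove a fraction $\lambda$ of the variation in each cell. Under SID, \citet{CVFL} and \citet{MW} obtained $L^2$ rates whose exponents tend to zero with $\lambda$.

Pointwise guarantees are harder, because splits fitted to noise can isolate very small cells \citep{CKY}. \citet{XCT} showed that the minimum impurity decrease (MID) stopping rule avoids this problem. In one dimension they obtained the locally minimax rate from SID alone. Their main result, Theorem~4.4, gives the locally minimax rate in several dimensions under two further geometric hypotheses, called pathwise competitive split-scale regularity and bias visibility, and a separation condition on irrelevant variables. They verify the geometric hypotheses from a local norm equivalence, which fails even for a ramp function, and they leave cost-complexity pruning open.

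Other optimality results change either the algorithm or the function class. \citet{BPS} obtain optimal uniform rates by forbidding splits that create elongated cells, and \citet{CM} add non-greedy splits to make anisotropic greedy approximation converge. \citet{VW} prove minimax $L^2$ rates for greedy forests over a class defined by a partition kernel, under a spectral gain condition. The following question remains.

\begin{quote}
\emph{How much spatial adaptation does unmodified CART achieve under SID, when nothing is assumed about the geometry of its cells?}
\end{quote}

We answer it for anisotropic, spatially varying H\"older smoothness and for both regularization rules. To describe the answer, suppose that the regression function is $\alpha$-H\"older in $s$ relevant variables and that the design density is continuous and positive. We ignore logarithms.
\begin{enumerate}
\item[(a)] (Most points.) The minimax rate $n^{-\alpha/(2\alpha+s)}$ holds outside a set of vanishing probability. It holds in $L^q$ for $q\le 2(2\alpha+s)/(s-1)$.
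\item[(b)] (All points.) The error is everywhere at most $n^{-\kappa}$, where
\[
\frac1\kappa=2+\frac s\alpha+\frac{s(s-1)}{4\alpha^2}.
\]
The first two terms alone would give the minimax exponent.
\item[(c)] (Sharpness.) Neither the range in (a) nor the exponent in (b) can be improved by an amount independent of $\lambda$. We find the exact exponent for every intermediate $q$ as well.
\end{enumerate}
Statements (a) and (b) are two cases of one pointwise inequality (Theorem~\ref{thm:main}), and (c) is Theorem~\ref{thm:lower}. In particular, a minimax rate at all points does require some geometric hypothesis. Theorem~\ref{thm:mass} obtains that rate from a consequence of split-scale regularity, without bias visibility and without continuity of the density.

We build on the observation of \citet{XCT} that a leaf has little residual variation while the split that created it has a large gain. The new step is to use the higher ancestors too. A large error at a point forces variation in all of them, whereas a short side can be created only where there is little variation. Comparing these two facts at the last split of each coordinate limits how badly shaped the leaf can be.

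\section{Setup and preliminaries}

\subsection{Regression model}

We observe $n\ge2$ independent copies of $(\bX,Y)\in[0,1]^d\times\mathbb R$, where $Y=f(\bX)+\xi$ and $\E[\xi\mid\bX]=0$. The law of $\bX$ is $P$. The function $f$ depends only on a set $S$ of $s\ge1$ coordinates. For the analysis we also fix a set $T\supseteq S$ of $r$ coordinates. The main cases are $T=[d]$ in fixed dimension and $T=S$ in high dimension. The algorithm knows neither set.

\begin{assumption}[Design and response]\label{as:basic}
The law $P$ has a density, and the density $p$ of $\bX_T$ satisfies $0<p_{\min}\le p\le p_{\max}<\infty$. Moreover, $\sup_{\bx}\|Y\mid\bX=\bx\|_{\psi_2}\le K$.
\end{assumption}

\begin{assumption}[Local anisotropic H\"older regularity]\label{as:holder}
There are $L,\alpha_{\min}>0$ and measurable $\alpha_j:[0,1]\to[\alpha_{\min},1]$ such that
\[
|f(\bx)-f(\bx')|\le L\sum_{j\in S}|x_j-x_j'|^{\alpha_j(x_j)}\qquad\text{for all }\bx,\bx'.
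\]
\end{assumption}

Put $\nu_j=1/\alpha_j(x_j)$, $H_J=\sum_{j\in J}\nu_j$ and $H=H_S$. These depend on $\bx$. If $\bar\alpha=s/H$ is the harmonic mean smoothness, the classical minimax exponent \citep{Stone,HL} is $\bar\alpha/(2\bar\alpha+s)=1/(2+H)$.

\subsection{Cells, splits and impurity decrease}

A cell $A=\prod_jA_j$ is a product of intervals of positive lengths $\ell_j(A)$. Let $\cA_T$ be the class of cells with $A_j=[0,1]$ for $j\notin T$. Write
\[
\mu_A=\E[f(\bX)\mid\bX\in A],\qquad V(A)=\int_A(f-\mu_A)^2\,dP.
\]
A split of $A'$ along one coordinate into children $A$ and $A''$ has population impurity decrease, or \emph{gain},
\begin{equation}\label{eq:gain}
\begin{aligned}
\Delta&=V(A')-V(A)-V(A'')\\
&=\frac{P(A)P(A'')}{P(A')}(\mu_A-\mu_{A''})^2
=\frac{P(A)P(A')}{P(A'')}(\mu_A-\mu_{A'})^2.
\end{aligned}
\end{equation}
Its empirical gain $\widehat\Delta$ is the decrease in the residual sum of squares, divided by $n$. The suprema over all splits of $A'$ are $\Delta_{\max}(A')$ and $\widehat\Delta_{\max}(A')$, and $\Delta_{\max}(A',j)$ is the supremum along coordinate $j$. As in \citet{XCT}, a split is \emph{competitive} if $\Delta\ge\Delta_{\max}(A')/2$.

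\begin{assumption}[Sufficient impurity decrease]\label{as:sid}
For some $\lambda\in(0,1]$, every $A\in\cA_T$ satisfies $\Delta_{\max}(A)\ge\lambda V(A)$.
\end{assumption}

\begin{assumption}[Separation outside $T$]\label{as:sep}
For some $\vartheta\in(0,1]$, we have $\Delta_{\max}(A,j)\le(1-\vartheta)^2\Delta_{\max}(A)$ whenever $A\in\cA_T$ and $j\notin T$.
\end{assumption}

For $T=S$ this is the sparsity separation condition of \citet{XCT}. For $T=[d]$ it is void, and we take $\vartheta=1$. We call Assumptions~\ref{as:basic}--\ref{as:sep} the \emph{standing assumptions}.

\subsection{CART and stopping rules}

CART splits each node so as to maximize $\widehat\Delta$ among splits that leave an observation in both children. CART-MID$(\delta)$ stops at $A$ when $\widehat\Delta_{\max}(A)<\delta$. CART-CCP$(\delta)$ grows the full tree and returns a pruned subtree minimizing the mean squared training error plus $\delta$ times the number of leaves. In both cases $\hat f(\bx)=\overline Y_{A(\bx)}$, the mean response in the leaf $A(\bx)$ containing $\bx$. The same sample is used throughout. The parent of a node $A$ is denoted by $A^-$.

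\subsection{Concentration}

Fix $u>0$, let $\varepsilon_n^2=K^2(r\log(nd)+u)/n$, and let $C_0$ be a large universal constant. We call $\delta$ \emph{admissible}, and define $\tau$, as follows:
\[
\text{MID: }\ \delta\ge\frac{C_0\varepsilon_n^2}{\vartheta^2},\quad\tau=\frac\delta2;
\qquad\qquad
\text{CCP: }\ \delta\ge\frac{C_0\varepsilon_n^2}{\lambda\vartheta^2},\quad\tau=\frac{\lambda\delta}{16}.
\]
The smallest admissible threshold is of order $\log(nd)/n$.

\begin{lemma}[Split and leaf certificates]\label{lem:cert}
Under the standing assumptions, there is an event $\mathcal E$ of probability at least $1-e^{-u}$ on which the following hold for both rules and every admissible $\delta$.
\begin{enumerate}
\item[(a)] Every node lies in $\cA_T$. Every split is competitive and has gain at least $\tau$.
\item[(b)] Every leaf $A$ satisfies $V(A)\le2\delta/\lambda$ and $P(A)(\overline Y_A-\mu_A)^2\le\tau$.
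\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cert}. All later arguments are deterministic on $\mathcal E$ and apply to both rules.

\begin{remark}[Related work]
For MID, the lemma is essentially contained in \citet{XCT}. They point out that pruning may retain a weak split because of strong splits beneath it. Under SID this costs only a factor of order $\lambda$: strong descendants force variation in the node, which in turn forces a strong split there.
\end{remark}

\section{Warm-up: a hidden ramp in two dimensions}\label{sec:warm}

For Lipschitz functions of two variables the minimax rate is $\delta^{1/4}$, with $\delta$ of order $\log(n)/n$. We first show that SID does not deliver this rate everywhere. A strong variable can use up the available resolution before a weaker variable is ever split.

\begin{proposition}[SID does not imply the uniform minimax rate]\label{prop:warm}
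Let $\bX$ be uniform on $[0,1]^2$, let $\delta\le1$, and put
\[
f(\bx)=x_1+(B-x_2)_+,\qquad B=(\tau/2)^{2/9}.
\]
Then SID holds on all cells with $\lambda=3/32$. If $\delta$ is admissible, then $\|\hat f-f\|_\infty\ge B/2$ on $\mathcal E$.
\end{proposition}

\begin{proof}
On an interval $[a,a+\ell]$ with $a<B$, the ramp equals a constant plus $(m-(t-a))_+$, where $m=\min\{B-a,\ell\}$. Its residual variation is at most $m^3/3$. The split at $a+m/2$ separates the child means by at least $m/2$, so its gain is at least $m^3/16$. Thus ramps satisfy SID with constant $3/16$. Linear functions do so with constant $3/4$. One of the two components carries half of $V(A)$, which proves the first claim.

The first split along $x_2$ on any path would occur in a cell $I\times[0,1]$ and have gain at most $|I|B^3/3$. Halving $I$ gains $|I|^3/16$, so competitiveness forces $|I|^2\le32B^3/3$. The gain is then less than $2B^{9/2}=\tau$, contrary to Lemma~\ref{lem:cert}. Hence $\hat f$ does not depend on $x_2$, while $f(0,0)-f(0,1)=B$.
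\end{proof}

The next section shows that $2/9$ is exactly the worst-case exponent in this setting.

\section{Pointwise rates without geometric assumptions}

Splits along a very short side can look useful merely because the dependence between covariates oscillates at fine scales. We exclude this as follows.

\begin{assumption}[Continuous dependence]\label{as:cont}
We have $p(\bx_T)=p_0(\bx_T)\prod_{j\in T}p_j(x_j)$, where $p_0$ is continuous and positive on $[0,1]^T$ and the $p_j$ are measurable.
\end{assumption}

This covers continuous densities and independent covariates, and it is automatic when $d=1$. It is weaker than the H\"older condition on the density that \citet[Proposition~5.3]{XCT} use to verify their hypotheses. Proposition~\ref{prop:cont} shows that it cannot simply be dropped. In this section and Appendix~\ref{app:geom}, constants in $\lesssim$ depend only on $r,\lambda,\alpha_{\min},p_{\min},p_{\max}$ and the modulus of continuity of $\log p_0$.

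For $J\subseteq S$ and $q\in[1,\infty]$, define
\begin{equation}\label{eq:kappa}
Q_J=2+H+\frac12\sum_{\substack{j,k\in S,\ j<k\\ \{j,k\}\cap J\ne\varnothing}}\nu_j\nu_k,
\qquad
\kappa_q=\min_{J\subseteq S}\frac{1+H_J/q}{Q_J},
\qquad
q^*=\frac{2(2+H)}{H-\min_{j\in S}\nu_j},
\end{equation}
with $q^*=\infty$ if $s=1$. We have
\[
Q_J-(2+H)\le\tfrac12\sum_{k\in J}\nu_k(H-\nu_k)\le(2+H)H_J/q^*,
\]
with equality when $J$ consists of one smoothest coordinate. Consequently
\[
\kappa_q=\frac1{2+H}\iff q\le q^*,
\qquad\text{and}\qquad
\frac1{\kappa_\infty}=2+\sum_{j\in S}\nu_j+\frac12\sum_{j<k}\nu_j\nu_k .
\]

\begin{theorem}[Pointwise upper bound under SID]\label{thm:main}
Suppose the standing assumptions and Assumption~\ref{as:cont} hold. Let $\hat f$ be CART-MID$(\delta)$ or CART-CCP$(\delta)$, with $\delta\le L^2$ admissible. On $\mathcal E$, there is a function $W\ge1$ with
\begin{equation}\label{eq:W}
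\int W\,dP\lesssim\log(eL^2/\delta)
\end{equation}
such that, simultaneously for all $\bx\in[0,1]^d$ and $q\in[1,\infty]$,
\begin{equation}\label{eq:main}
|\hat f(\bx)-f(\bx)|\lesssim W(\bx)^{1/q}\,L\,(\delta/L^2)^{\kappa_q(\bx)}.
\end{equation}
If the functions $\alpha_j$ are constant, then also $\|\hat f-f\|_{L^2(P)}\lesssim L(\delta/L^2)^{1/(2+H)}$.
\end{theorem}

\begin{remark}[Three consequences]
Taking $q=\infty$ gives the rate $L(\delta/L^2)^{\kappa_\infty(\bx)}$ at every point. Taking $q=2<q^*(\bx)$ and using Markov's inequality gives the locally minimax bound
\[
|\hat f(\bx)-f(\bx)|\lesssim t\,L(\delta/L^2)^{1/(2+H(\bx))}
\]
outside a set of probability $\lesssim t^{-2}\log(eL^2/\delta)$. For constant exponents, integration gives
\[
\|\hat f-f\|_{L^q(P)}\lesssim L(\delta/L^2)^{\kappa_q}\log^{1/q}(eL^2/\delta).
\]
\end{remark}

\begin{remark}[Comparison with previous work]
For $d=1$ we recover the rate in Theorem~3.1 of \citet{XCT}. For $T=[d]$ none of their Assumptions~4.1--4.3 is imposed, yet the exponents involve only the relevant coordinates. The $L^2$ bounds of \citet{CVFL} and \citet{MW} need no smoothness, but their exponents deteriorate with $\lambda$. Here $\lambda$ affects only constants.
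\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two lemmas, proved in Appendix~\ref{app:geom}. They are multivariate counterparts of Lemmas~3.2 and~3.3 of \citet{XCT}.

\begin{lemma}[Short sides certify small variation]\label{lem:thin}
Suppose the standing assumptions and Assumption~\ref{as:cont} hold. Let $A\ni\bx$ be a child of $A'\in\cA_T$ under a competitive split along $j\in T$ with positive gain. If $j\in S$, then
\[
V(A')\lesssim L^2P(A)\,\ell_j(A)^{2\alpha_j(x_j)}.
\]
If $j\notin S$, then $\ell_j(A)\gtrsim1$.
\end{lemma}

The right side involves only the child, however unbalanced the split is. For the second lemma, put $e_{\bx}(A)^2=\E[(f(\bX)-f(\bx))^2\mid\bX\in A]$.

\begin{lemma}[Error forces variation in every ancestor]\label{lem:spread}
Suppose Assumptions~\ref{as:basic} and~\ref{as:holder} hold. If $\bx\in A\subseteq A'$, where $A,A'\in\cA_T$, and $0<B\le e_{\bx}(A)$, then
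\[
V(A')\gtrsim B^2\prod_{k\in S}\min\{\ell_k(A'),(B/L)^{\nu_k}\}\prod_{k\notin S}\ell_k(A').
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the response so that $L=1$. By Lemma~\ref{lem:thin}, every node $D$ has $\ell_k(D)\gtrsim1$ for $k\in T\setminus S$, so $P(D)\asymp\prod_{k\in S}\ell_k(D)$. Fix $\bx$, let $A=A(\bx)$ and $\ell_k=\ell_k(A)$, and define
\[
R(\bx)^2=e_{\bx}(A)^2+\frac{\tau}{P(A)},\qquad B=\frac{R(\bx)}{6s},\qquad b_k=B^{\nu_k}.
\]
Lemma~\ref{lem:cert}(b) gives $|\hat f(\bx)-f(\bx)|\le\sqrt2R(\bx)$, so it suffices to bound $B$. We take
\[
a(\bx)=\min_{j\in S}\ell_j^{\alpha_j(x_j)},\qquad W(\bx)=\max\{1,B^2/a(\bx)^2\}.
\]

\paragraph{Step 1: Variation in the ancestors.}
Suppose $A$ is not the root, and let $\Delta\ge\tau$ be the gain of the split that created it. If $P(A)\ge P(A^-)/2$, then $\Delta\le V(A^-)\le2P(A)e_{\bx}(A^-)^2$. Otherwise \eqref{eq:gain} gives $\Delta\le2P(A)(\mu_A-\mu_{A^-})^2$. In both cases
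\begin{equation}\label{eq:R}
R(\bx)\le3\max\{e_{\bx}(A),e_{\bx}(A^-)\}\le3s.
\end{equation}
Thus $0<B\le1/2$. This also holds if $A$ is the root, since then $R^2\le s^2+1$. Apply Lemma~\ref{lem:spread} to whichever of $A$ and $A^-$ attains the maximum in \eqref{eq:R}. For every non-root node $D\ni\bx$, we obtain
\begin{equation}\label{eq:anc}
V(D^-)\gtrsim B^2\prod_{k\in S}\min\{\ell_k(D),b_k\}.
\end{equation}

\paragraph{Step 2: The constraint at the leaf.}
Put $y_k=\min\{1,\ell_k/b_k\}$. We claim that
\begin{equation}\label{eq:leaf}
B^{2+H}\prod_{k\in S}y_k=B^2\prod_{k\in S}\min\{\ell_k,b_k\}\lesssim\delta.
\end{equation}
If $e_{\bx}(A)\ge B$, this follows from Lemma~\ref{lem:spread} with $A'=A$ and from $V(A)\le2\delta/\lambda$. Otherwise $\tau/P(A)\ge R^2-B^2\ge B^2$, and the claim follows from $P(A)\asymp\prod_{k\in S}\ell_k$.

\paragraph{Step 3: The last split of each coordinate.}
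Call $j\in S$ \emph{short} if $\ell_j<b_j$. Since $b_j<1$, every short coordinate has been split on the path to $A$. Relabel $S$ as $\{1,\dots,s\}$ so that the short coordinates come first, in the order of their last splits. Write $H_{>j}=\sum_{k>j}\nu_k$.

Let $j$ be short, and let $D\ni\bx$ be the node created by its last split. Combining \eqref{eq:anc} with Lemma~\ref{lem:thin} gives
\[
y_j^{2/\nu_j}=\frac{\ell_j^{2/\nu_j}}{B^2}\gtrsim\prod_{k\in S}\min\Bigl\{1,\frac{b_k}{\ell_k(D)}\Bigr\}.
\]
For $k\le j$ we have $\ell_k(D)=\ell_k<b_k$, so the factor is $1$. For $k>j$ it is at least $b_k$. Hence
\begin{equation}\label{eq:y}
y_j^{2/\nu_j}\gtrsim B^{H_{>j}}.
\end{equation}
This is trivially true when $j$ is not short.

\paragraph{Step 4: The exponent.}
Define $z\ge0$ by $B^z=1/W(\bx)$. The definition of $W$ gives $y_j^{2/\nu_j}\ge B^z$ for all $j$. Together with \eqref{eq:leaf} and \eqref{eq:y}, this yields
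\[
B^{Q(z)}\lesssim\delta,\qquad Q(z):=2+H+\frac12\sum_{j=1}^s\nu_j\min\{z,H_{>j}\}.
\]
The function $Q$ is affine between consecutive points of $0=H_{>s}<\dots<H_{>1}$ and constant afterwards. At $z=H_{>i}$ we have $z=H_J$ and $Q(z)=Q_J$ for $J=\{i+1,\dots,s\}$. By \eqref{eq:kappa}, the inequality $\kappa_qQ(z)\le1+z/q$ holds at these points, and therefore for all $z\ge0$. Thus
\begin{equation}\label{eq:B}
B\,W(\bx)^{-1/q}=B^{1+z/q}\le B^{\kappa_qQ(z)}\lesssim\delta^{\kappa_q},
\end{equation}
which proves \eqref{eq:main}.

\paragraph{Step 5: Badly shaped leaves are rare.}
For $0<t<1$, let $U_t=\{\bx:a(\bx)\le t\}$. By Lemma~\ref{lem:thin}, each point of $U_t$ lies in a non-root node $D$ with $V(D^-)\le C't^2P(D)$, for a constant $C'$. The maximal nodes with this property are disjoint and cover $U_t$.

Suppose such a node $D$ contains $N$ leaves. The $N-1$ splits inside $D$ and the split creating $D$ each gain at least $\tau$. Also $\int_Ae_{\bx}(A)^2\,dP(\bx)=2V(A)$. Summing over the leaves in $D$,
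\[
\int_DR^2\,dP=2\sum_{A\subseteq D}V(A)+N\tau\le2V(D^-)\le2C't^2P(D).
\]
Summing over $D$ gives
\begin{equation}\label{eq:U}
\int_{U_t}B^2\,dP\lesssim t^2.
\end{equation}
Moreover, $U_t$ is empty if $C't^2<\tau$. On $\{a>1/2\}$ we have $W=1$, and on $\{t/2<a\le t\}$ we have $W\le1+4B^2/t^2$. Summing \eqref{eq:U} over the dyadic values of $t$ between $\sqrt{\tau/C'}$ and $1/2$ proves \eqref{eq:W}.

\paragraph{Step 6: The $L^2$ bound.}
For constant exponents, take $t=\frac12\delta^{1/(2+H)}$ and $q=2+4/H\le q^*$. Outside $U_t$, inequality \eqref{eq:B} gives $B\lesssim t\max\{1,B/t\}^{2/q}$, and hence $B\lesssim t$. On $U_t$ we use \eqref{eq:U}.
\end{proof}

\section{Sufficient conditions for the minimax rate at every point}

By Proposition~\ref{prop:warm}, a minimax rate at all points needs more than SID. A condition on cell volumes alone is enough.

\begin{assumption}[Mass regularity at $\bx$]\label{as:mass}
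There is $\omega\in(0,1]$ with the following property. If a cell $A\ni\bx$ is reached from the root by competitive splits along coordinates in $T$, the last of which has gain $\Delta$, then
\[
\Vol(A)\ge\omega^2\min\{1,\Delta/L^2\}^{H/(2+H)}.
\]
\end{assumption}

This follows, with the same $\omega$ and $T=S$, from the split-scale regularity of \citet[Assumption~4.1]{XCT}, who use essentially this consequence to bound the stochastic error. Their assumption requires $\ell_j(A)\ge\omega(\Delta/(L^2\Vol(A)))^{\nu_j/2}$ for every $j$ in the set $I$ of coordinates split on the path. Multiplying gives $\Vol(A)^{1+H_I/2}\ge\omega^{|I|}(\Delta/L^2)^{H_I/2}$, and we have $|I|\le H_I\le H$.

\begin{theorem}[Bias visibility is redundant]\label{thm:mass}
Suppose the standing assumptions hold, and let $\delta\le L^2$ be admissible. On $\mathcal E$, for both rules and at every $\bx$ satisfying Assumption~\ref{as:mass},
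\[
|\hat f(\bx)-f(\bx)|\le\frac{C(2+H)}{\lambda\omega\sqrt{p_{\min}}}\;L\Bigl(\frac{\delta}{\lambda L^2}\Bigr)^{1/(2+H)},
\]
where $H=H(\bx)$ and $C$ is universal.
\end{theorem}

Thus Theorem~4.4 of \citet{XCT} remains true after deleting its bias visibility assumption and the accompanying restriction on the parameter $\chi$. Its visibility constant $\zeta$ is replaced by $(2+H)/\lambda$. Assumption~\ref{as:cont} is not needed here. The proof applies the contraction argument of \citet{CVFL} to population splits below the fitted leaf.

\begin{proof}
Take $L=1$, and put $\kappa=1/(2+H)$, $v=2\delta/\lambda$ and $G=1/(\omega\sqrt{p_{\min}})\ge1$. For $A=A(\bx)$, Lemma~\ref{lem:cert} and Assumption~\ref{as:mass} give
\[
|\overline Y_A-\mu_A|\le\sqrt{\tau/P(A)}\le G\tau^\kappa.
\]
This also holds if $A$ is the root. The bias is at most $s\le H$, so we may assume $v\le1$.

Set $D_0=A$. As long as $V(D_k)>0$, choose a competitive split of $D_k$ along $T$, with gain $\Delta_k$, and let $D_{k+1}$ be the child containing $\bx$. By SID, $\Delta_k\ge\lambda V(D_k)/2$, so $\Delta_k\le V(D_k)\le(1-\lambda/2)^kv$. Assumption~\ref{as:mass} applies to the extended path. With \eqref{eq:gain}, it gives
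\[
|\mu_{D_{k+1}}-\mu_{D_k}|\le\Bigl(\frac{\Delta_k}{P(D_{k+1})}\Bigr)^{1/2}\le G\Delta_k^\kappa\le G(1-\lambda/2)^{k\kappa}v^\kappa.
\]
These bounds sum to at most $2Gv^\kappa/(\lambda\kappa)$. They also show that $V(D_k)/P(D_k)\le2\Delta_k/(\lambda P(D_{k+1}))$ tends to zero, unless the path ends with $V(D_k)=0$. Lemma~\ref{lem:spread} with $A=A'=D_k$ then forces $e_{\bx}(D_k)$ to tend to, or to equal, zero. Hence the increments of $\mu_{D_k}$ sum to $f(\bx)-\mu_A$.
\end{proof}

\begin{remark}[Local norm equivalence]
In the setting of Theorem~\ref{thm:main}, suppose the oscillation of $f$ satisfies $\Osc(D)^2\le\rho V(D)/P(D)$, with $\rho\ge1$, merely for the cells $D\in\cA_T$ containing $\bx$. If $a(\bx)<1$, let $D$ be created by the last split of the coordinate attaining $a(\bx)$. Then \eqref{eq:R} and Lemma~\ref{lem:thin} give $R(\bx)^2\le9\Osc(D^-)^2\lesssim\rho\,a(\bx)^2$. So $W(\bx)\lesssim\rho$, and \eqref{eq:main} gives the minimax rate at $\bx$.
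\end{remark}

\section{Lower bounds}

We now show that all the exponents $\kappa_q$ are sharp. In this section $S=T=[d]$, and the noise is standard Gaussian and independent of $\bX$.

\begin{theorem}[Sharpness of the exponents]\label{thm:lower}
Let $\bX$ be uniform on $[0,1]^s$. Fix constants $\alpha_1,\dots,\alpha_s\in(0,1]$, $q\in[1,\infty]$ and $\epsilon>0$. There are $\lambda,c,\delta_0>0$, depending only on these quantities, with the following property. For either rule and every admissible $\delta\le\delta_0$, there is a function $f$ with $|f|\le1$, satisfying Assumption~\ref{as:holder} with $L=1$ and SID with constant $\lambda$ on all cells, such that
\[
\|\hat f-f\|_{L^q}\ge c\,\delta^{\kappa_q+\epsilon}\qquad\text{on }\mathcal E.
\]
For $q=\infty$ the same bound holds for $|\hat f(\mathbf 0)-f(\mathbf 0)|$.
\end{theorem}

In particular, CART can miss the minimax rate by a power of $n$ whenever $q>q^*$. The construction iterates Section~\ref{sec:warm}. Each coordinate carries a small rough component that is just strong enough to be split before all later coordinates. By the time the last coordinate could compete, its gain has fallen below the threshold.

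\begin{proposition}[Bounded density is not enough]\label{prop:cont}
There are a polynomial $f$ on $[0,1]^2$ and a density with values in $[1/2,3/2]$ such that SID holds on all cells, but $\|\hat f-f\|_\infty\ge1$ on $\mathcal E$ for both rules and every admissible $\delta$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\section{Discussion}

Under SID, greedy splitting adapts to local smoothness at most points. Its loss at the worst point is described by the products $\nu_j\nu_k$, one for each pair of relevant coordinates, which is why no loss appears in one dimension.

Some questions remain. In Theorem~\ref{thm:lower} the constant $\lambda$ depends on $\epsilon$, so a better exponent may hold for each fixed $\lambda$. Proposition~\ref{prop:warm} excludes this for the uniform error of bivariate Lipschitz functions when $\lambda\le3/32$. Our lower bounds concern admissible thresholds and do not cover trees grown into the noise. Finally, we have not treated random forests, since feature subsampling can destroy both parts of Lemma~\ref{lem:cert}.

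\appendix

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Constants here are universal. Assumption~\ref{as:basic} bounds $\|f\|_\infty$ and the conditional sub-Gaussian norm of $\xi$ by $CK$. By Lemmas~2.5 and~2.6 of \citet{XCT}, with probability at least $1-e^{-u}/2$,
\begin{equation}\label{eq:conc}
|\widehat\Delta^{1/2}-\Delta^{1/2}|\le C_1\varepsilon_n,
\qquad
P(A)^{1/2}|\overline Y_A-\mu_A|\le C_1\varepsilon_n.
\end{equation}
The first bound holds for every split of every $A\in\cA_T$, along any of the $d$ coordinates. The second holds for the root and for every $A\in\cA_T$ with $P(A)\ge C_1\varepsilon_n^2/K^2$. For large $C_0$ we have $C_1\varepsilon_n\le\vartheta\sqrt\tau/8$.

\paragraph{Splits.}
Suppose $A\in\cA_T$ and $\widehat\Delta_{\max}(A)\ge2\tau$. By \eqref{eq:conc}, the greedy split has $\Delta\ge\tau$ and
\[
\Delta^{1/2}\ge\Delta_{\max}(A)^{1/2}-2C_1\varepsilon_n\ge(1-\vartheta/4)\Delta_{\max}(A)^{1/2}.
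\]
It is therefore competitive, and Assumption~\ref{as:sep} puts its coordinate in $T$. Induction from the root proves (a) for MID.

For CCP, the same induction works once we show that every internal node $A\in\cA_T$ has $\widehat\Delta_{\max}(A)\ge2\tau$. Suppose the retained branch at $A$ has $m\ge1$ splits. Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Let $\Pi$ project onto the $m$-dimensional space of sample vectors that vanish off $A$, are constant on each leaf of the branch, and sum to zero. Collapsing the branch cannot improve the pruning criterion, so $\|\Pi Y\|_n^2\ge m\delta$.

Given the design, there are at most $(n+1)^{2r}(4nd)^m$ such spaces. Each unit sphere has a $1/2$-net of size at most $5^m$. A sub-Gaussian tail bound and a union bound give $\|\Pi\xi\|_n\le C\varepsilon_n\sqrt m$ for all $m$ and all these spaces, with probability at least $1-e^{-u}/4$.

For the signal we use the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{BBL}. For a class of sets with shatter function $\mathcal S$, it implies that, with probability at least $1-\eta$, the empirical measure satisfies $P_n(G)\le2P(G)+4n^{-1}\log(4\mathcal S(2n)/\eta)$ for all $G$ in the class. Take $\eta=e^{-u}/4$ and the sets $\{\bx\in A:|f(\bx)-c|>t\}$, with $A\in\cA_T$ and $c,t\in\mathbb R$. Here $\mathcal S(n)\le(n+1)^{2r+2}$. Integrating against $2t\,dt$ over $[0,2\|f\|_\infty]$ gives
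\[
\|\Pi f\|_n^2\le\|(f-\mu_A)\mathbf 1_A\|_n^2\le2V(A)+C\varepsilon_n^2.
\]
Let $\mathcal E$ be the intersection of the three events. On it, $\sqrt{m\delta}\le\sqrt{2V(A)}+C\varepsilon_n\sqrt m$, so $V(A)\ge\delta/4$ for large $C_0$. SID gives $\Delta_{\max}(A)\ge4\tau$, and \eqref{eq:conc} gives $\widehat\Delta_{\max}(A)\ge2\tau$.

\paragraph{Leaves.}
Every leaf has $\widehat\Delta_{\max}(A)\le\delta$. For CCP, restoring its greedy split would otherwise improve the criterion. By \eqref{eq:conc} and SID, $V(A)\le2\delta/\lambda$. If $A$ is not the root, then (a) and \eqref{eq:gain} give $\tau\le4\|f\|_\infty^2P(A)$. The second bound in \eqref{eq:conc} therefore applies to every leaf, which completes (b). \qed

\section{Proofs of the geometric lemmas}\label{app:geom}

We identify cells in $\cA_T$ with their projections onto $[0,1]^T$, and write $\varrho=p_{\max}/p_{\min}$.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
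Write $A'=I\times E$ and $A=I_0\times E$, where the first factor is coordinate $j$. Let $\ell=|I_0|$ and $V=V(A')>0$. The gain satisfies $\Delta\ge\lambda V/2$. Put $M=17\varrho/\lambda$ and $g(\by)=f(x_j,\by)$. Let $b=L(M\ell)^{\alpha_j(x_j)}$ if $j\in S$, and $b=0$ otherwise. Then
\begin{equation}\label{eq:freeze}
|f(t,\by)-g(\by)|\le b\qquad\text{whenever }|t-x_j|\le M\ell.
\end{equation}
Let $\theta=\sqrt\lambda/4$. Choose $\eta\in(0,1]$ so that moving one coordinate by at most $\eta$ multiplies $p_0$ by a factor in $[1-\theta,1+\theta]$.

\emph{Case 1: $|I|\ge M\ell$.} Let $G^2=\Vol(E)^{-1}\int_E(g-\mu_{A'})^2\,d\by$. Since $P(A)\le P(A')/2$, equations \eqref{eq:gain} and \eqref{eq:freeze} give
\[
\lambda V/2\le\Delta\le2\int_A(f-\mu_{A'})^2\,dP\le2p_{\max}\Vol(A)(G+b)^2.
\]
Choose an interval $I_1$ of length $M\ell$ with $I_0\subseteq I_1\subseteq I$. Integrating over $I_1\times E$ gives
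\[
V\ge p_{\min}M\Vol(A)(G-b)_+^2.
\]
If $G>3b$, then $G+b\le2(G-b)$, and the two displays imply $M\le16\varrho/\lambda$, which is false. Hence $G\le3b$, and the first display gives $V\lesssim b^2P(A)$.

\emph{Case 2: $|I|<M\ell$ and $|I|\le\eta$.} For a function $h$, let $N(h)$ be the square root of the gain of the given split when $h$ replaces $f$. This is a seminorm, bounded by the norm of $L^2(A',P)$.

Let $\tilde p$ be obtained from $p$ by replacing $p_0(t,\by)$ with $p_0(x_j,\by)$. On $A'$ we have $|\tilde p-p|\le\theta p$. Let $c$ be the $\tilde p$-mean of $g$ on $A'$. Since $\tilde p$ is a function of $t$ times a function of $\by$, we have $\int_D(g-c)\tilde p=0$ for both children $D$. By Cauchy--Schwarz,
\[
N(g)^2\le\sum_D\frac{\bigl(\int_D(g-c)(p-\tilde p)\bigr)^2}{P(D)}
\le\theta^2\int_{A'}(g-c)^2p
\le\theta^2\,\frac{1+\theta}{1-\theta}\int_{A'}(g-\mu_{A'})^2p.
\]
The last step uses that $c$ minimizes $\int_{A'}(g-c)^2\tilde p$. As $(1+\theta)/(1-\theta)\le2$, inequality \eqref{eq:freeze} yields
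\[
\sqrt{\lambda V/2}\le N(f)\le N(g)+b\sqrt{P(A')}\le\tfrac12\sqrt{\lambda V/2}+2b\sqrt{P(A')}.
\]
Since $P(A')\le\varrho MP(A)$, we again obtain $V\lesssim b^2P(A)$.

In these two cases the claim follows for $j\in S$. For $j\notin S$ they cannot occur, because $b=0$ and $V>0$.

\emph{Case 3: $\eta<|I|<M\ell$.} Here $\ell>\eta/M$, which is the claim for $j\notin S$. For $j\in S$, we have $V\le s^2L^2P(A')\lesssim L^2P(A)\ell^{2\alpha_j(x_j)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\|\cdot\|_D$ be the $L^2$ norm for the uniform probability on $D$. Put $\theta=B/(5\sqrt\varrho)$, so that $\|f-f(\bx)\|_A\ge5\theta$. For $k\in S$, set
\[
\rho_k=(\theta/(sL))^{\nu_k},\qquad N_k=A'_k\cap[x_k-\rho_k,x_k+\rho_k].
\]
Then $|N_k|\ge\min\{\ell_k(A'),\rho_k\}$. We construct a cell $D\subseteq A'$ with $D_k=A_k'$ for $k\notin S$, with $\ell_k(D)\ge\min\{\ell_k(A'),\rho_k\}$ for $k\in S$, and with $\|f-\mu_{A'}\|_D\ge\theta$. The lemma then follows from $V(A')\ge p_{\min}\theta^2\Vol(D)$.

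If $|f(\bx)-\mu_{A'}|\ge2\theta$, take $D_k=N_k$ for all $k\in S$. On this cell $|f-f(\bx)|\le\theta$, as required.

Otherwise $\|f-\mu_{A'}\|_A\ge3\theta$. Let $I=\{k\in S:\ell_k(A)<\rho_k\}$. Take $D_k=N_k$ for $k\in I$ and $D_k=A_k$ for $k\in S\setminus I$. The function $g(\by)=f(\bx_I,\by_{I^c})$ is within $\theta$ of $f$ on $A\cup D$. It depends only on the coordinates in $S\setminus I$, where $A$ and $D$ agree. Therefore
\[
\|f-\mu_{A'}\|_D\ge\|g-\mu_{A'}\|_D-\theta=\|g-\mu_{A'}\|_A-\theta\ge\theta.\qedhere
\]
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{Univariate building blocks}

For a function $g$ on $I=[a,b]$, let $\E_Ig$ and $\sigma_I(g)$ be its mean and standard deviation under the uniform law. Let $|I|\,\Gamma_I(g)^2$ be its largest gain on $I$ under Lebesgue measure. Both $\Gamma_I$ and $\sigma_I$ are seminorms, and $\Gamma_I\le\sigma_I$. By \eqref{eq:gain}, the function $\Phi(t)=\int_a^t(g-\E_Ig)$ satisfies
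\begin{equation}\label{eq:Phi}
\Phi(t)^2\le\Gamma_I(g)^2(t-a)(b-t).
\end{equation}

The function $\psi$ below is a weighted and truncated version of the classical Takagi--Landsberg series.

\begin{lemma}[An envelope and a rough function]\label{lem:blocks}
Fix $\beta\in(0,1/4]$ and put $\gamma=1/2-\beta$. For all powers of two $h\le w\le1$, there are continuous $\phi,\psi\ge0$ on $[0,1]$ such that, for all intervals $I$ and all $c\in\mathbb R$, with constants depending only on $\beta$:
\begin{enumerate}
\item[(i)] $\phi\le1$, $\phi$ is $1/w$-Lipschitz, $\phi(t)\asymp(1+t/w)^{-\gamma}$, and $\E_I\phi^2\lesssim(\E_I\phi)^2$;
\item[(ii)] $\psi\lesssim h^{-\beta}\phi$, and $|\psi(t)-\psi(t')|\lesssim(|t-t'|/h)^\alpha$ for every $\alpha\in[\beta,1]$;
\item[(iii)] $\Gamma_I(\psi+c\phi)\gtrsim\sigma_I(\psi+c\phi)$;
\item[(iv)] if $|I|\ge8h$, then $\Gamma_I(\psi+c\phi)\gtrsim\E_I\phi$ and $\E_I|\psi-c|\gtrsim\E_I\phi$.
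\end{enumerate}
\end{lemma}

\begin{proof}
Divide $[0,1]$ into the blocks $[0,w],[w,2w],[2w,4w],\dots$. Write $I=[a,b]$ and $\ell=b-a$.

\emph{Step 1: The envelope.} Let $\phi$ interpolate $\phi_0(t)=(1+t/w)^{-\gamma}$ linearly between block endpoints. On each block $w+t$ varies by a factor of at most two, so $\phi\asymp\phi_0$ and $|\phi'|\asymp|\phi_0'|$. For $0<v\le\ell$ we have $(w+b)/(w+a+v)\le\ell/v$. With $k=|\phi_0'(b)|$, this gives
\[
\phi(b)\le\phi(a+v)\lesssim\phi(b)(\ell/v)^\gamma,\qquad k\lesssim-\phi'(a+v)\lesssim k(\ell/v)^{1+\gamma}.
\]
Since $2\gamma<1$, the first pair of bounds gives $\E_I\phi^2\asymp(\E_I\phi)^2\asymp\phi(b)^2$, and (i) follows. The second pair gives $\phi(a+v)-\phi(b)\lesssim k\ell(\ell/v)^\gamma$. Using the midpoint split for the lower bound, we obtain
\begin{equation}\label{eq:phisid}
\sigma_I(\phi)\lesssim k\ell\lesssim\Gamma_I(\phi).
\end{equation}

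\emph{Step 2: The rough function.} For a dyadic interval $D$, let $\Lambda_D$ be the symmetric tent of height one supported on $D$. Define
\[
\psi=\sum_{\text{blocks }O}\phi(\max O)\sum_{D\subseteq O,\ |D|\ge h}(|D|/h)^\beta\Lambda_D.
\]
On $[t,1]$, the terms with $|D|=m$ sum to a function bounded by $\phi(t)(m/h)^\beta$, with Lipschitz constant at most $2/m$ times this bound. Summing over dyadic $m\ge h$ gives, for $v>0$,
\[
|\psi(t+v)-\psi(t)|\lesssim\phi(t)\min\{v/h,(v/h)^\beta\}.
\]
Since $\psi(1)=0$, this proves (ii). Comparing $\psi$ with $\psi(b)$ also gives $\sigma_I(\psi)\lesssim\phi(b)(\ell/h)^\beta$.

\emph{Step 3: Long intervals.} Let $\ell\ge8h$ and $g=\psi+c\phi$. The right half of $I$ contains a dyadic interval $D$ with $\ell/8<|D|\le\ell/4$. As $0\notin D$, it lies in one block $O$, and $\phi(\max O)\gtrsim\phi(b)$.

Let $\theta$ equal $-1,1,1,-1$ on the four quarters of $D$, and zero elsewhere. It is orthogonal to functions that are affine on $D$, which include $\phi$ and all coarser tents. It is also orthogonal to each finer level of $\psi$, whose integrals over the four quarters are equal. Finally, $\int\theta\Lambda_D=|D|/4$. Hence, for every constant $c'$,
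\[
\int\theta\,(g-c')\gtrsim\ell\,\phi(b)(\ell/h)^\beta.
\]
The left side is at most $\ell\,\E_I|g-c'|$. By \eqref{eq:Phi}, it is also at most $8\sup|\Phi|\le4\ell\,\Gamma_I(g)$. This proves (iv) and shows that $\sigma_I(\psi)\lesssim\Gamma_I(g)$. By \eqref{eq:phisid}, $\sigma_I(c\phi)\lesssim\Gamma_I(c\phi)\le\Gamma_I(g)+\sigma_I(\psi)$. Thus (iii) holds for long intervals.

\emph{Step 4: Short intervals.} Let $\ell<8h$. The multiples of $h/2$ cut $I$ into at most $17$ pieces $I'$, and $g$ is affine on each. Every piece either contains an endpoint of $I$ or has length $h/2$, so $(t-a)(b-t)\le16\ell|I'|$ on $I'$. As $\Phi$ is quadratic on $I'$, Markov's polynomial inequality and \eqref{eq:Phi} give
\[
\int_{I'}(g-\E_Ig)^2=\int_{I'}(\Phi')^2\le\frac{64}{|I'|}\sup_{I'}\Phi^2\lesssim\ell\,\Gamma_I(g)^2.
\]
Summing over the pieces proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

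Let $J$ attain the minimum in \eqref{eq:kappa}, with $J=S$ if $q=\infty$. Fix a small $\beta\le\min\{1/4,\min_j\alpha_j\}$. Implicit constants may depend on $\beta$ and the exponents, while constants in $O(\beta)$ depend only on the exponents. The parameter $B>0$ will tend to zero with $\delta$. Write $\lfloor t\rfloor_2$ for the largest power of two not exceeding $t$. In Steps 1--4 we assume $J\ne\varnothing$ and relabel the coordinates so that $J$ is a final segment of $[s]$.

\paragraph{Step 1: Construction.}
Put $w_j=\lfloor B^{\nu_j}\rfloor_2$ for $j\in J$, and $w_j=1$ otherwise. Start from $F_s=B(1-x_s/w_s)_+$. For $j=s-1,\dots,1$, define
\[
a_j=M\|F_{j+1}\|_{L^2},\qquad h_j=\lfloor a_j^{\nu_j}\rfloor_2,\qquad
F_j=a_j\psi_j(x_j)+\phi_j(x_j)F_{j+1}.
\]
Here $(\phi_j,\psi_j)$ is given by Lemma~\ref{lem:blocks} for $(h_j,w_j)$, and $M=2/c_1$, where $c_1$ is the constant in the first inequality of part (iv).

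We check by downward induction that $h_j\le w_j$, so that the construction makes sense. We have $\|F_s\|_{L^2}\asymp Bw_s^{1/2}$ and $\|\phi_k\|_{L^2}\asymp w_k^\gamma$. For each $k<s$ already constructed, nonnegativity and part (ii) give
\[
w_k^{1/2}\|F_{k+1}\|_{L^2}\lesssim\|F_k\|_{L^2}\lesssim(h_kw_k)^{-\beta}w_k^{1/2}\|F_{k+1}\|_{L^2}.
\]
The lower bounds give $a_k\gtrsim B^{1+H/2}$ for $k\ge j$, so $(h_kw_k)^{-\beta}\lesssim B^{-O(\beta)}$. The upper bounds then give
\begin{equation}\label{eq:aj}
a_j\lesssim B^{1-O(\beta)}\prod_{k>j}w_k^{1/2}.
\end{equation}
Since $w_s\le B$, both $a_j$ and $a_jh_j^{-\beta}$ are $\lesssim B^{5/4}$ when $\beta$ is small. For small $B$ we get $a_j\le B$, and hence $h_j\le w_j$. We also get $a_j\psi_j\lesssim B^{5/4}$ and $0\le F_j\le2B$.

Changing $x_j$ by $v$ changes $F_1$ by at most a constant times
\[
a_j(|v|/h_j)^{\alpha_j}+B\min\{1,|v|/w_j\}\lesssim|v|^{\alpha_j},
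\]
where the first term is absent for $j=s$. Hence $f=c_0F_1$ satisfies $|f|\le1$ and Assumption~\ref{as:holder} with $L=1$, for a small constant $c_0\le1$.

\paragraph{Step 2: Sufficient impurity decrease.}
Fix a cell $A$, and write $\E_A$ and $\Var_A$ for conditional moments on it. Put
\[
m_j=\prod_{i<j}\E_{A_i}\phi_i,\qquad g_j=a_j\psi_j+(\E_AF_{j+1})\phi_j\quad(j<s),\qquad g_s=F_s.
\]
On $A$, the conditional mean of $F_1$ given $x_j$ is a constant plus $m_jg_j(x_j)$. Therefore
\begin{equation}\label{eq:dirgain}
\Delta_{\max}(A,j)=c_0^2\Vol(A)\,m_j^2\,\Gamma_{A_j}(g_j)^2.
\end{equation}
Conditioning on $x_j$ also gives $\Var_AF_j=\sigma_{A_j}(g_j)^2+(\E_{A_j}\phi_j^2)\Var_AF_{j+1}$. By parts (i) and (iii) of Lemma~\ref{lem:blocks}, and the ramp calculation in Proposition~\ref{prop:warm},
\[
\Var_AF_1\lesssim\sum_jm_j^2\sigma_{A_j}(g_j)^2\lesssim\max_jm_j^2\Gamma_{A_j}(g_j)^2.
\]
So SID holds with a constant $\lambda$ that does not depend on $B$.

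\paragraph{Step 3: The last coordinate is never split.}
Let $j<s$. Suppose a cell has $A_k=[0,1]$ for all $k>j$, and $\ell_j(A)\ge8h_j$. Part (iv) gives
\[
m_j\Gamma_{A_j}(g_j)\ge c_1a_jm_{j+1}=2m_{j+1}\|F_{j+1}\|_{L^2}.
\]
The conditional mean of $F_1$ given $(x_k)_{k>j}$ is a constant plus $m_{j+1}F_{j+1}$. Hence $m_k\Gamma_{A_k}(g_k)\le m_{j+1}\|F_{j+1}\|_{L^2}$ for $k>j$. By \eqref{eq:dirgain}, no split of $A$ along a coordinate $k>j$ is competitive.

Now suppose some path of the fitted tree has a split along $s$, and consider the first one. For each $j<s$, apply the preceding paragraph at the first split on this path along a coordinate greater than $j$. It shows that $\ell_j<8h_j$ from then on. By \eqref{eq:aj}, the gain of the split along $s$ is therefore at most
\[
\|F_s\|_{L^2}^2\prod_{j<s}8h_j
\lesssim B^{2+\nu_s-O(\beta)}\prod_{j<s}\Bigl(B\prod_{k>j}w_k^{1/2}\Bigr)^{\nu_j}
\lesssim B^{Q_J-O(\beta)}.
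\]
The last step uses that $J$ is a final segment. Write this bound as $C_2B^{Q_J-C_3\beta}$, where $C_3$ depends only on the exponents and we may assume $C_3\beta<1$. Choose $B$ so that it equals $\tau/2$. The split then contradicts Lemma~\ref{lem:cert}(a). Thus $\hat f$ does not depend on $x_s$ on $\mathcal E$.

\paragraph{Step 4: The error.}
On the box $\prod_{j<s}[0,w_j]\times[0,w_s/2]$, increasing $x_s$ by $w_s$ decreases $f$ by $\gtrsim B$ and leaves $\hat f$ unchanged. The box has volume $\asymp B^{H_J}$. Hence
\[
\|\hat f-f\|_{L^q}\gtrsim B^{1+H_J/q}\asymp\delta^{(1+H_J/q)/(Q_J-C_3\beta)},
\]
and the exponent is at most $\kappa_q+\epsilon$ for small $\beta$.

For the claim at the origin, note that every node has $A_s=[0,1]$, so $0\le\mu_A\lesssim B^{5/4}$. For a non-root leaf $A$ with sibling $A''$, Lemma~\ref{lem:cert} and \eqref{eq:gain} give $|\overline Y_A-\mu_A|\le\sqrt{\tau/P(A)}\le|\mu_A-\mu_{A''}|$. For the root the bound is $\sqrt\tau=o(B)$. So $\hat f(\mathbf 0)=o(B)$, whereas $f(\mathbf 0)\gtrsim B$.

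\paragraph{Step 5: The case $J=\varnothing$.}
Take $w_j=1$, $h_j=\lfloor B^{\nu_j}\rfloor_2$ and $f=c_0B\sum_j\psi_j(x_j)$. Parts (ii) and (iii) and additivity give the H\"older condition and SID, and $\|f\|_\infty\lesssim B^{1-H\beta}$. By Lemma~\ref{lem:cert}(a) and \eqref{eq:gain}, every leaf has volume at least $\min\{1,\tau/(4\|f\|_\infty^2)\}$. Choose $B^{2+H-2H\beta}$ to be a small constant times $\tau$. Every leaf $A$ then has volume at least $\prod_j8h_j$, so some side satisfies $\ell_j(A)\ge8h_j$. Integrating first along that side, part (iv) gives $\int_A|f-\overline Y_A|\gtrsim B\Vol(A)$. Hence $\|\hat f-f\|_{L^q}\ge\|\hat f-f\|_{L^1}\gtrsim B$, which suffices for small $\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:cont}}

Let $g(t)=T_m(2t-1)$, where $T_m$ is the Chebyshev polynomial of large odd degree $m$. Then $|g|\le1$, $g(0)=-1$, $g(1)=1$ and $\int_0^1g=0$. Put $v=\int_0^1g^2$. We have $2T_m^2=1+T_{2m}$, and $T_k$ has a primitive of size $O(1/k)$ on $[-1,1]$. So $v=1/2+O(1/m)$, and both $\int_0^bg$ and $\int_0^b(g^2-v)$ are $O(1/m)$ uniformly in $b$. Let $\chi=(-1)^k$ on $(2^{-k-1},2^{-k}]$ for $k\ge0$, and define
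\[
f(\bx)=g(x_2)+x_1/m,\qquad p(\bx)=1+\tfrac12\chi(x_1)g(x_2).
\]
An additive function with polynomial components satisfies SID under every density bounded above and below \citep[Example~3.3 and Proposition~3.1]{MW}.

Consider $A=[0,\ell]\times[0,1]$, so that $P(A)=\ell$. The term $x_1/m$ changes each $(\Delta/\ell)^{1/2}$ by at most $1/m$, so we compute gains for $g(x_2)$. Let $\bar\chi$ be the mean of $\chi$ on $[0,\ell]$.

On $A$, the variable $X_1$ is uniform and $\E[g(X_2)\mid X_1]=v\chi(X_1)/2$. The interval $[0,\ell]$ contains two intervals of length at least $\ell/8$ on which $\chi$ takes opposite signs. On one of them $|\chi-\bar\chi|\ge1$. By \eqref{eq:Phi}, the best gain along $x_1$ is at least a universal constant times $\ell$.

The conditional density of $X_2$ on $A$ is $1+\bar\chi g/2$, and the mean of $g(X_2)$ is $\bar\chi v/2$. The integral
\[
\int_0^b(g-\bar\chi v/2)(1+\bar\chi g/2)
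\]
is both $O(1/m)$ and $O(\min\{b,1-b\})$. By \eqref{eq:gain}, every gain along $x_2$ is $O(\ell/m)$.

For large $m$, no split of such a cell along $x_2$ is competitive. On $\mathcal E$, the points $(0,0)$ and $(0,1)$ therefore share a leaf, while their values of $f$ differ by $2$. \qed

\end{document}
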